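# A short analysis of rescaled coordinate descent for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dadush, Végh and Zambelli gave a rescaled coordinate descent algorithm for the system $Ax=0$, $x>0$, where $A$ is an integral $m\times n$ matrix of rank $m$ and encoding size $L$. They proved that it finds a solution, or correctly reports that none exists, in $O(m^3L)$ iterations and $O((m^3n+mn^2)L)$ arithmetic operations. We give a simpler proof, for the same algorithm with the same parameters. Their volumetric potential is replaced by the sum of the column lengths, weighted by one fixed solution. The triangle inequality bounds this sum from above, and Hadamard's inequality bounds it from below.

## 1 Introduction

Consider the feasibility problem

$$Ax=0,\qquad x>0, \tag{1}$$

where $A=[a_1,\dots,a_n]\in\mathbb Z^{m\times n}$ has rank $m$ and encoding size $L$. Dadush, Végh and Zambelli [4] solve it by alternating coordinate descent steps with rescalings of the matrix. Other polynomial algorithms that combine simple updates with rescaling were given by Betke [1], Dunagan and Vempala [6], Chubanov [2], Peña and Soheili [11], and Hoberg and Rothvoss [9].

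The difficult part of the main theorem of [4] is the bound on the number of rescalings. Both [4] and its journal version [5] obtain it by following the volume of a polytope built from the normalized columns. We prove the theorem in full without polytopes, volumes or condition measures. Section 2 contains the proof, apart from one routine estimate of sizes, which is proved in Appendix A. Section 3, which the proof does not need, gives two further uses of the same argument.

**Preliminaries.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and set $\hat v:=v/\|v\|$, with $\hat 0:=0$. The all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th unit vector. A *basis* is a set $B\subseteq[n]$ of $m$ indices whose column submatrix $A_B$ is nonsingular. The matrix $\Pi:=A^{\mathsf T}(AA^{\mathsf T})^{-1}A$ is the orthogonal projection onto the row space of $A$. Let $S\subseteq[n]$ be the largest support of a solution to $Ax=0$, $x\ge0$. Thus (1) is feasible exactly when $S=[n]$.

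The only property of $L$ we need is

$$L\ \ge\ \sum_{i,j}\log_2(1+|a_{ij}|), \tag{2}$$

which holds because the entries are written in binary. As in [4], arithmetic operations are exact and have unit cost. Besides Cramer's rule, we use two textbook facts (see [12]).

- *Hadamard's inequality.* The absolute value of a determinant is at most the product of the lengths of its columns.
- *Basic solutions.* If $Ap=b$, $p\ge0$ has a solution, then it has one that vanishes outside some basis.

**Our proof.** A rescaling doubles every $m\times m$ minor, so after $t$ rescalings some column has length at least $2^{t/m}$. On the other hand, a rescaling in a unit direction $v$ lengthens a column $c$ by at most $|v^{\mathsf T}c|$. The algorithm rescales only when all these inner products are almost nonnegative, so the absolute values can be dropped at a small cost. When the columns are weighted by a solution of (1), the signed terms cancel. The columns of a feasible system therefore grow at a rate smaller than $2^{1/m}$, and this limits $t$.

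## 2 The algorithm

Algorithm 1 below is that of [4]. We reserve $A$ for the input and write $C=[c_1,\dots,c_n]$ for the current matrix. The parameters are

$$\varepsilon:=\frac1{11m},\qquad N:=6mL,\qquad \delta:=\frac{1}{\max_{j\in[n]}\|(AA^{\mathsf T})^{-1}a_j\|}. \tag{3}$$

> **Algorithm 1**
>
> **Input:** $A\in\mathbb Z^{m\times n}$ of rank $m$.
>
> **Output:** A solution of (1), or the answer "infeasible".
>
> 1. Set $C:=A$, $x:=\mathbf 1$, $y:=A\mathbf 1$, $t:=0$.
> 2. **While** $\|y\|\ge\delta$ and $t\le N$:
>    - If $C^{\mathsf T}y\ge0$, stop and answer "infeasible".
>    - Choose $k\in[n]$ minimizing $\hat c_k^{\mathsf T}\hat y$.
>    - If $\hat c_k^{\mathsf T}\hat y<-\varepsilon$, **update:** with $\alpha:=-c_k^{\mathsf T}y/\|c_k\|^2$, set $x:=x+\alpha e_k$ and $y:=y+\alpha c_k$.
>    - Otherwise, **rescale:** set $C:=(I+\hat y\hat y^{\mathsf T})C$, $y:=2y$ and $t:=t+1$.
> 3. If $\|y\|<\delta$, return $x-C^{\mathsf T}(CC^{\mathsf T})^{-1}y$. Otherwise, answer "infeasible".

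Every update has $\alpha>0$, and every rescaling matrix $I+\hat y\hat y^{\mathsf T}$ is symmetric with eigenvalues $2,1,\dots,1$. Let $T$ be the product of the rescaling matrices applied so far. Then throughout the algorithm

$$x\ge\mathbf 1,\qquad y=Cx,\qquad C=TA,\qquad \det T=2^t,\qquad \|Tu\|\ge\|u\|\ \text{ for all }u\in\mathbb R^m. \tag{4}$$

**Theorem 2.1** (Dadush, Végh and Zambelli [4, Theorem 2.1])**.** *Let $A\in\mathbb Z^{m\times n}$ have rank $m$ and encoding size $L$. Algorithm 1 returns a solution of (1) if one exists, and answers "infeasible" otherwise. It takes $O(m^3L)$ iterations and $O((m^3n+mn^2)L)$ arithmetic operations.*

**Relation to previous work.** The proofs of this theorem that we know of, in [4] and [5], use the polytope $P_C=\operatorname{conv}(\hat c_1,\dots,\hat c_n)\cap-\operatorname{conv}(\hat c_1,\dots,\hat c_n)$. They first establish an inequality for $\mathbb E\sqrt{1+3X^2}$, where $X$ is a bounded random variable. From it they deduce that a rescaling maps the old polytope into a slight dilate of the new one, and hence that the volume grows. The initial volume is then bounded through Goffin's condition measure [8], which needs its own estimate in terms of $L$.

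That argument also averages the stretch of the columns, but with separate weights for each point of the current polytope. Our observation is that one fixed kernel vector suffices if the columns are left unnormalized. Lemma 2.2 and inequality (5) below then replace all of these steps.

Several ingredients come from the earlier proofs. The final projection, the count of updates and the use of the Gram matrix are treated as in [4]. The estimate of $\delta$ starts from an observation in [5, Lemma 2.5]. A basis determinant is compared with column lengths in [4, Appendix B], for the maximum support problem. There, the upper bound on the lengths is derived from relative volumes.

Volume-free analyses are known for other algorithms. Chubanov [3] gave one in the separation oracle model. Ene, Nguyen, Nguyen and Vladu [7] analyze a rescaled perceptron method for the dual problem by following the lengths of fixed feasible points and the growth of a determinant. Comparing a determinant with a weighted sum of norms is also familiar from the work of Lewis [10] on subspaces of $L_p$.

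### 2.1 Analysis

For $w\in\mathbb R^n$ with $w\ge0$, define

$$\Phi_w(C):=\sum_{j=1}^n w_j\|c_j\|.$$

**Lemma 2.2.** *If $w\ge0$ and $Aw=0$, then after $t$ rescalings $\Phi_w(C)\le(1+2\varepsilon)^t\,\Phi_w(A)$.*

*Proof.* Updates do not change $C$. At a rescaling, the numbers $s_j:=\hat y^{\mathsf T}c_j$ satisfy $s_j\ge-\varepsilon\|c_j\|$, and hence $|s_j|\le s_j+2\varepsilon\|c_j\|$. The new $j$th column therefore has length

$$\|c_j+s_j\hat y\|\ \le\ \|c_j\|+|s_j|\ \le\ (1+2\varepsilon)\|c_j\|+s_j .$$

Multiply by $w_j$ and sum over $j$. The last terms cancel, since $\sum_j w_js_j=\hat y^{\mathsf T}TAw=0$. □

We also need the following estimates. They are derived from Cramer's rule in Appendix A.

**Proposition 2.3.** *We have $\|A\mathbf 1\|\le2^L$ and $\delta\ge2^{-L}$. Moreover, there is a vector $w\ge0$ with $Aw=0$, $w_j\ge1$ for all $j\in S$, and $\Phi_w(A)\le2^{3L}$.*

**Proof of Theorem 2.1.** *Correctness.* Suppose that (1) is feasible. Take $w\ge\mathbf 1$ from Proposition 2.3, and let $B$ be any basis. Integrality gives $|\det A_B|\ge1$, and we have $(1+2\varepsilon)^m\le\exp(2/11)<\sqrt2$. By (4), Hadamard's inequality and Lemma 2.2,

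$$2^t\ \le\ |\det C_B|\ \le\ \prod_{j\in B}\|c_j\|\ \le\ \Phi_w(C)^m\ \le\ 2^{t/2+3mL}. \tag{5}$$

Thus $t\le6mL=N$ at all times. The test $C^{\mathsf T}y\ge0$ never succeeds either. Indeed, $C^{\mathsf T}y$ is orthogonal to $w>0$, and it is nonzero because $y\ne0$ and $C$ has rank $m$. So a feasible system is never declared infeasible.

Now suppose that the algorithm returns a vector, so that $\|y\|<\delta$. Since $y=Cx$ and $C$ has the same row space as $A$, this vector is $x-\Pi x$, which lies in the kernel of $A$. It is positive because, by (4), for every $j$

$$(\Pi x)_j=\big((AA^{\mathsf T})^{-1}a_j\big)^{\mathsf T}Ax\ \le\ \frac{\|Ax\|}{\delta}\ \le\ \frac{\|TAx\|}{\delta}=\frac{\|y\|}{\delta}\ <\ 1\ \le\ x_j.$$

*Termination.* An update multiplies $\|y\|^2$ by $1-(\hat c_k^{\mathsf T}\hat y)^2\le\exp(-\varepsilon^2)$, and a rescaling multiplies it by $4$. If an iteration begins after $\kappa$ updates and $t$ rescalings, then $t\le N$ and

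$$\delta^2\ \le\ \|y\|^2\ \le\ \|A\mathbf 1\|^2\,4^{t}\exp(-\kappa\varepsilon^2). \tag{6}$$

Proposition 2.3 now gives $\kappa\le\varepsilon^{-2}(2L+N)\ln4$. Hence there are $O(m^3L)$ updates and at most $N+1=O(mL)$ rescalings.

To count operations, maintain $G:=C^{\mathsf T}C$ and $z:=C^{\mathsf T}y$, and recall that $m\le n$. The index $k$ maximizes $z_k^2/G_{kk}$ among those with $z_k<0$, and the test for an update reads $z_k^2>\varepsilon^2G_{kk}\|y\|^2$. An update adds $\alpha Ge_k$ to $z$, so such an iteration costs $O(n)$. A rescaling replaces $C$, $G$ and $z$ by

$$C+\frac{yz^{\mathsf T}}{\|y\|^2},\qquad G+\frac{3zz^{\mathsf T}}{\|y\|^2},\qquad 4z,$$

at cost $O(n^2)$. Computing $\delta^2$, the initial $G$ and $z$, and the final projection costs $O(mn^2)$. The total is $O((m^3n+mn^2)L)$. □

## 3 Refinements

**Dependence on the condition measure.** The journal version [5] bounds the number of iterations in terms of Goffin's measure. For a feasible system of rank $m$ with unit columns, the absolute value of this measure is the radius of the largest ball about the origin inside the convex hull of the columns. Lemma 2.2 does not use integrality, and it gives these iteration bounds as well.

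**Proposition 3.1.** *Let $A\in\mathbb R^{m\times n}$ have unit columns whose convex hull contains the ball of radius $\rho>0$ about the origin of $\mathbb R^m$. Then Algorithm 1, run with $N=\infty$, returns a solution of (1) after at most $2m\log_2(1/\rho)$ rescalings and $O(m^2\log n+m^3\log(1/\rho))$ updates.*

*Proof.* For $i\in[m]$, write $\rho e_i=A\lambda=-A\mu$, where $\lambda,\mu\ge0$ each have coordinate sum $1$. Lemma 2.2 with $w=\lambda+\mu$ gives

$$2\rho\|Te_i\|=\|C(\lambda-\mu)\|\le\Phi_w(C)\le2(1+2\varepsilon)^t.$$

By Hadamard's inequality, $2^t=\det T\le\rho^{-m}2^{t/2}$, which is the bound on rescalings.

For $u=(AA^{\mathsf T})^{-1}a_j$, the point $\rho\hat u$ lies in the convex hull of the columns, so $\rho\|u\|\le\max_i a_i^{\mathsf T}u\le\|\Pi e_j\|\le1$. Thus $\delta\ge\rho$, as in [5, Lemma 2.5]. Since $\|A\mathbf 1\|\le n$, inequality (6) gives the bound on updates.

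Finally, the origin is interior to the convex hull of the columns of $C=TA$, so the test $C^{\mathsf T}y\ge0$ never succeeds. The algorithm therefore returns a vector, which solves (1) as in the proof of Theorem 2.1. □

**The maximum support problem.** In [4, Theorem B.1], columns outside $S$ are identified by a longer run with a smaller $\varepsilon$, analyzed through relative volumes. The following statement serves the same purpose for the original parameters (3).

**Proposition 3.2.** *Let $A$ be as in Theorem 2.1, and suppose that Algorithm 1 reaches $t=N+1$. Then the set $H:=\{j:\|c_j\|^m<2^t\}$ contains $S$, and $A_H$ has rank less than $m$.*

*Proof.* Take $w$ from Proposition 2.3. For $j\in S$, Lemma 2.2 gives $\|c_j\|^m\le\Phi_w(C)^m\le2^{t/2+3mL}<2^t$. The first two inequalities of (5) do not use feasibility, and they show that $H$ contains no basis. □

## A Proof of the size estimates

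**Proposition 2.3.** *We have $\|A\mathbf 1\|\le2^L$ and $\delta\ge2^{-L}$. Moreover, there is a vector $w\ge0$ with $Aw=0$, $w_j\ge1$ for all $j\in S$, and $\Phi_w(A)\le2^{3L}$.*

*Proof.* By (2),

$$\sum_{J\subseteq[n]}\ \prod_{j\in J}\|a_j\|=\prod_{j}(1+\|a_j\|)\le\prod_{i,j}(1+|a_{ij}|)\le2^L. \tag{7}$$

In particular $\sum_j\|a_j\|\le2^L-1$, which gives the first claim.

Let $B$ be a basis and $b\in\mathbb R^m$. Cramer's rule, Hadamard's inequality and $|\det A_B|\ge1$ give

$$|(A_B^{-1}b)_j|\le\|b\|\prod_{i\in B\setminus\{j\}}\|a_i\|\qquad(j\in B).$$

Summing over $j\in B$ and using (7), we obtain $\|A_B^{-1}\|\le2^L$. Both remaining claims follow from this bound.

For $u=(AA^{\mathsf T})^{-1}a_j$, we have $\|u\|\le2^L\|A_B^{\mathsf T}u\|\le2^L\|A^{\mathsf T}u\|=2^L\|\Pi e_j\|\le2^L$. Hence $\delta\ge2^{-L}$.

Let $\chi$ be the incidence vector of $S$. Some multiple of a maximum support solution is at least $\chi$, so the system $Ap=-A\chi$, $p\ge0$ is feasible. A basic solution $p$ satisfies $\|p\|\le2^L\|A\chi\|\le2^L(2^L-1)$. Then $w:=\chi+p$ has $Aw=0$, $w\ge\chi$, and all entries at most $2^{2L}$. Therefore $\Phi_w(A)\le2^{2L}\sum_j\|a_j\|\le2^{3L}$. □
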